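# A sharp step-size condition for the hybrid proximal linearized algorithm for the split DC program without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuang and Yang proved that their hybrid proximal linearized algorithm for the split DC program with objectives $f_i=g_i-h_i$ converges weakly if $g_i$ is $\rho$-strongly convex, $\nabla h_i$ is $L$-Lipschitz, and $\rho>L$. We study the same iteration when $\rho\ge0$ and $\nabla h_i$ has modulus of continuity $\rho t+\omega(t)$, for any concave modulus $\omega$. We assume that a solution exists, that the $g_i$ have closed domains, and that the $f_i$ satisfy a coherence condition, which holds for convex functions and for some nonconvex ones. For bounded step sizes $\beta_n$ and suitable relaxation parameters, we prove weak convergence whenever
$$\sum_n\beta_n=\infty,\qquad \sum_n\sup_{t\ge0}\{\beta_n\omega(t)-t^2\}<\infty .$$
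For nonincreasing steps with $\beta_n/\beta_{2n}$ bounded, this condition is also necessary for convergence on the whole class, even for convex problems with a unique solution. For such problems in finite dimensions the second series may diverge. Under the original hypotheses we obtain linear convergence in norm.

**MSC:** 49M37; 65K05; 90C26

**Keywords:** Split DC program; Proximal linearized algorithm; Modulus of continuity; Step size; Weak convergence

## 1 Introduction

Let $g$ be a proper lower semicontinuous convex function on a real Hilbert space $H$, and let $h:H\to\mathbb R$ be convex and differentiable. The DC program asks for a minimizer of $f=g-h$. The methods of Sun, Sampaio, and Candido [1] and of Souza, Oliveira, and Soubeyran [2] iterate the proximal linearized step
$$T_\beta z:=\arg\min_u\Big\{g(u)+\frac1{2\beta}\|u-z\|^2-\langle\nabla h(z),u-z\rangle\Big\}=\operatorname{prox}_{\beta g}(z+\beta\nabla h(z)).$$
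For a single DC function, see also the Bregman analysis in [3] and the recent Hilbert space results in [4].

Now take two DC functions $f_i=g_i-h_i$ on real Hilbert spaces $H_i$, with steps $T^i_\beta$, and a nonzero bounded linear operator $A:H_1\to H_2$. The split DC program is
$$\text{(SDCP)}\qquad\text{find }\bar x\in\Omega:=\{x\in\arg\min f_1:\ Ax\in\arg\min f_2\}.$$
For $h_1=h_2=0$ it is a split common null point problem [5]. Chuang and Chen [6] proposed the following method and proved a linear convergence theorem for it.

**Algorithm 1.1** (Split proximal linearized algorithm [6]). Choose $x_1\in H_1$ and set
$$y_n=T^2_{\beta_n}Ax_n,\qquad z_n=x_n-r_nA^*(Ax_n-y_n),\qquad w_n=T^1_{\beta_n}z_n,\qquad x_{n+1}=w_n .$$

Chuang and Yang [7] added a correction step.

**Algorithm 1.2** (Hybrid proximal linearized algorithm [7, Algorithm 3.1]). Compute $y_n,z_n,w_n$ as above, and then
$$\begin{cases}\widehat y_n=T^2_{\beta_n}Aw_n,\qquad \widehat z_n=w_n-r_nA^*(Aw_n-\widehat y_n),\qquad D_n=z_n-\widehat z_n,\\ \alpha_n=\langle x_n-w_n,D_n\rangle/\|D_n\|^2,\qquad \widehat x_n=x_n-\alpha_nD_n,\\ x_{n+1}=T^1_{\beta_n}\widehat x_n .\end{cases}$$
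We put $\widehat x_n=x_n$ if $D_n=0$, and we use no stopping rule (see Remark 3.1).

The main theorem of [7], Theorem 4.1, gives weak convergence of Algorithm 1.2 when the $g_i$ are $\rho$-strongly convex, the $\nabla h_i$ are $L$-Lipschitz, $\rho>L$, and $\beta_n,r_n$ are small and bounded away from zero. Theorem 4.2 there treats Algorithm 1.1 for $\rho\ge L$. These hypotheses force $f_1$ and $f_2$ to be convex, and strongly convex if $\rho>L$. We know of no convergence theorem for either algorithm with $\rho<L$ or with non-Lipschitz gradients.

In this paper we allow $\rho\ge0$ and
$$\|\nabla h_i(u)-\nabla h_i(v)\|\le\rho\|u-v\|+\omega(\|u-v\|)\tag{1.1}$$
with a concave modulus $\omega$. This covers every uniformly continuous gradient, and the setting of [7] falls under $\omega=0$. Our step-size condition is
$$\sum_n\beta_n=\infty,\qquad\sum_n\Theta(\beta_n)<\infty,\qquad\text{where }\ \Theta(s):=\sup_{t\ge0}\{s\omega(t)-t^2\}.\tag{S}$$
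Under the standing assumptions of Section 3 (solvability, closed domains, coherence, and bounds on the parameters), we prove the following for both algorithms.

1. Condition (S) implies weak convergence. Under the hypotheses of [7, Theorem 4.1], the convergence is linear in norm (Theorem 4.1).
2. For nonincreasing steps with $\beta_n/\beta_{2n}$ bounded, (S) is necessary for convergence on the whole class. If its second series diverges, the iterates can tend to infinity on a convex problem with a unique solution (Theorems 4.2 and 4.3).
3. For convex problems with a unique solution in finite dimensions, $\sum\beta_n=\infty$ and $n\beta_n^2\to0$ suffice for every $\omega$ (Theorem 3.1). So the admissible steps differ between finite and infinite dimensions.

Our estimate for the correction step follows the analysis of projection and contraction methods [8, 9]. Quasi-Fejér arguments with vanishing steps are classical; see [10]. The counterexample uses the known divergence of Landweber's iteration for an equation without a least-squares solution [11]. We show that the linearization error can make both algorithms perform such an iteration on a solvable problem.

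## 2 Preliminaries

We use standard convex analysis as in [12]. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, and hence $\omega(t)\le\omega(1)(1+t)$.

**Definition 2.1.** Let $\rho\ge0$ and let $\omega$ be a modulus. A pair $(g,h)$ is *of class* $(\rho,\omega)$ if

(i) $g:H\to(-\infty,\infty]$ is proper and lower semicontinuous, $\operatorname{dom}g$ is closed, and $g-\frac\rho2\|\cdot\|^2$ is convex;

(ii) $h:H\to\mathbb R$ is convex and Fréchet differentiable and satisfies (1.1).

Such a pair is also of class $(0,\tilde\omega)$, where $\tilde\omega(t):=\rho t+\omega(t)$.

The next definition adapts variational coherence [13] to Hilbert spaces.

**Definition 2.2.** The function $f=g-h$ is *coherent* if it has a minimizer and there is a weakly sequentially lower semicontinuous $m:H\to[0,\infty]$, positive outside $\arg\min f$, such that
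$$\langle\zeta-\nabla h(x),x-p\rangle\ge m(x)\qquad\text{for all }x\in H,\ \zeta\in\partial g(x),\ p\in\arg\min f .$$

For coherent $f$, the minimizers are exactly the points with $\nabla h(x)\in\partial g(x)$, that is, the fixed points of $T_\beta$. Thus $\Omega$ agrees with the set $\Omega_{\rm SDCP}$ of [7].

**Example 2.1.** A convex $f$ with a minimizer is coherent, because $\partial g=\partial f+\nabla h$. For convex $f$ we always take $m=f-\min f$.

**Example 2.2.** Let $\ell_1,\dots,\ell_N$ be nonconstant continuous affine functions with a common zero. The Cauchy loss $f=\sum_j\log(1+\ell_j^2)$ is nonconvex, and it is coherent with $m=\sum_j2\ell_j^2/(1+\ell_j^2)$. Its gradient is Lipschitz, so one may take for $g$ a large multiple of $\|\cdot\|^2$.

**Lemma 2.1.** *The function $\Theta$ is finite, nonnegative, and nondecreasing. Moreover:*

(i) *$\lambda\Theta(s)\le\Theta(\lambda s)\le\lambda^2\Theta(s)$ for $\lambda\ge1$.*

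(ii) *For each $\eta>0$ there is $C_\eta$ with $\Theta(s)\le\eta s+C_\eta s^2$ for all $s\ge0$.*

(iii) *If $0<\theta\le\Theta(s)$, then $\theta\le s\,\omega(\sqrt\theta)$.*

(iv) *If $\omega\ne0$ and $\sum\Theta(\beta_n)<\infty$, then $\sum\beta_n^2<\infty$ and $\sum\tilde\Theta(\beta_n)<\infty$, where $\tilde\Theta$ is associated with $\tilde\omega$.*

*Proof.* Continuity and concavity give $\omega(t)\le\eta+K_\eta t$ for some $K_\eta$. This proves (ii) and finiteness. The function $\Theta$ is nondecreasing and convex with $\Theta(0)=0$, which gives the first inequality in (i). The second follows by substituting $t=\lambda t'$.

For (iii), let $\tau=\sqrt\theta$ and suppose that $s\omega(\tau)<\tau^2$. For $t\ge\tau$ we have $s\omega(t)\le ts\omega(\tau)/\tau<t^2$. Hence $\Theta(s)\le s\omega(\tau)<\theta$, a contradiction.

For (iv), the choice $t=s\omega(1)/2$ gives $\Theta(s)\ge\omega(1)^2s^2/4$ when $s\omega(1)\le2$. Also $\tilde\Theta(s)\le\frac12\rho^2s^2+\frac12\Theta(2s)$. Both claims follow, using (i). ∎

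**Lemma 2.2.** *Let $(g,h)$ be of class $(\rho,\omega)$, where $\omega=0$ or $\rho=0$, and let $T=T_\beta$.*

(i) *For all $u,v\in H$ there is $\kappa\in H$ with*
$$\langle\kappa,u-v\rangle\ge\tfrac34\|\kappa\|^2,\qquad\|(u-Tu)-(v-Tv)-\kappa\|\le\beta\omega(\|u-v\|).$$
*In particular, $\|Tu-Tv\|\le\|u-v\|+\beta\omega(\|u-v\|)$.*

(ii) *If $f$ is coherent, $p\in\arg\min f$, and $w=Tz$, then*
$$\langle z-w,w-p\rangle\ge\frac{\beta\,m(w)}{3(1+\beta\rho)}-\frac13\|z-w\|^2-3\Theta(\beta\|w-p\|).$$

*Proof.* Suppose first that $\omega=0$. Put $g_0=g-\frac\rho2\|\cdot\|^2$, $\varphi=\frac\rho2\|\cdot\|^2-h$, and $\gamma=\beta/(1+\beta\rho)$. Both $\varphi$ and $\frac\rho2\|\cdot\|^2-\varphi$ are convex. Hence $f=g_0+\varphi$ is convex and $\nabla\varphi$ is $\rho$-Lipschitz. Since $\gamma\rho<1$, the Baillon–Haddad theorem shows that $\gamma\nabla\varphi$ is firmly nonexpansive. The optimality condition for $Tz$ reads
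$$z-Tz-\gamma\nabla\varphi(z)\in\gamma\,\partial g_0(Tz).\tag{2.1}$$
Let $\kappa=(u-Tu)-(v-Tv)$ and $\zeta=\gamma(\nabla\varphi(u)-\nabla\varphi(v))$. Monotonicity of $\partial g_0$ gives
$$\langle\kappa,u-v-\kappa\rangle\ge\langle\zeta,u-v-\kappa\rangle\ge\|\zeta\|^2-\langle\zeta,\kappa\rangle\ge-\tfrac14\|\kappa\|^2 .$$
This proves (i). With $(u,v)=(z,p)$ it also gives $\langle z-w,w-p\rangle\ge-\frac14\|z-w\|^2$. From (2.1), convexity, and the descent lemma for $\varphi$,
$$\langle z-w,w-p\rangle\ge\gamma\big(g_0(w)-g_0(p)+\langle\nabla\varphi(z),w-p\rangle\big)\ge\gamma\,m(w)-\tfrac12\|z-w\|^2 .$$
Averaging these two bounds with weights $\frac23$ and $\frac13$ proves (ii).

Now let $\rho=0$. The map $P=\operatorname{prox}_{\beta g}(\cdot+\beta\nabla h(v))$ is firmly nonexpansive, $Pv=Tv$, and $\|Pu-Tu\|\le\beta\omega(\|u-v\|)$. So (i) holds with $\kappa=(u-Pu)-(v-Pv)$. Since $(z-w)/\beta+\nabla h(z)\in\partial g(w)$, coherence gives
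$$\langle z-w,w-p\rangle\ge\beta m(w)-\beta\|w-p\|\,\omega(\|z-w\|).$$
Finally, $s\omega(t)\le\frac13t^2+\frac13\Theta(3s)\le\frac13t^2+3\Theta(s)$, and (ii) follows. ∎

## 3 Main results in finite-dimensional spaces

The following assumptions hold in Sections 3 and 4.

- **(A1)** Both pairs $(g_i,h_i)$ are of class $(\rho,\omega)$.
- **(A2)** Each $f_i$ is coherent, with function $m_i$, and $\Omega\ne\emptyset$.
- **(A3)** The $\beta_n$ are positive and bounded, and $\inf r_n>0$. Moreover, $r_n\|A\|^2\le1$ for Algorithm 1.1 and $r_n\|A\|^2\le\frac12$ for Algorithm 1.2.

Put $v_n=y_n$ for Algorithm 1.1 and $v_n=\widehat y_n$ for Algorithm 1.2. Define
$$\mu_n=m_1(w_n)+m_2(v_n),\qquad G_n=\|x_n-w_n\|^2+\|Aw_n-v_n\|^2+\beta_n\mu_n .$$
Our basic estimate holds in any dimension.

**Lemma 3.1.** *Suppose that $\omega=0$, or that $\rho=0$ and $\beta_n\to0$. There are $c,C>0$ and $n_0$, with $n_0=1$ if $\omega=0$, such that the following hold.*

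(i) *For all $p\in\Omega$ and $n\ge n_0$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cG_n+C\,\Theta\big(\beta_n(1+\|x_n-p\|)\big).$$

(ii) *If $\{x_n\}$ is bounded, $u\in\operatorname{dom}g_1$, and $Au\in\operatorname{dom}g_2$, then there is $C_u$ with*
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+C_u\beta_n\qquad(n\ge n_0).$$

*Proof.* We omit the index $n$. The letters $c,C$ denote positive constants independent of $n$ and $p$. Put $\varepsilon=\Theta(\beta(1+\|x-p\|))$ and $e=x-w$. In Algorithm 1.2 we always have $\|\widehat x-x\|\le\|e\|$.

By Lemma 2.2(i), all inputs and outputs of $T^1_\beta$ and $T^2_\beta$ in one iteration lie within $C(1+\|x-p\|)$ of $p$ and $Ap$, respectively. So by Lemma 2.1(i), the $\Theta$-term is at most $C\varepsilon$ each time we use Lemma 2.2(ii).

*Step 1: assertion (i) for Algorithm 1.1.* For every $u\in H_1$, using $r\|A\|^2\le1$,
$$\|z-u\|^2\le\|x-u\|^2-r\|Ax-y\|^2-2r\langle Ax-y,y-Au\rangle,\tag{3.1}$$
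$$\|w-u\|^2=\|z-u\|^2-\|z-w\|^2-2\langle z-w,w-u\rangle.\tag{3.2}$$
Taking $u=p$ and applying Lemma 2.2(ii) twice, we get
$$\|w-p\|^2\le\|x-p\|^2-\tfrac r3\|Ax-y\|^2-\tfrac13\|z-w\|^2-c\beta\mu+C\varepsilon .$$
Both $\|e\|$ and $\|Aw-y\|$ are at most $C(\|Ax-y\|+\|z-w\|)$, so (i) follows.

*Step 2: assertion (i) for Algorithm 1.2.* Put $k=Aw-\widehat y$. Then $D=z-w+rA^*k$, and for every $u$,
$$\langle D,w-u\rangle=\langle z-w,w-u\rangle+r\|k\|^2+r\langle k,\widehat y-Au\rangle.\tag{3.3}$$
Young's inequality and $r\|A\|^2\le\frac12$ give $\|z-w\|^2\le\frac75\|D\|^2+\frac74r\|k\|^2$. Hence, by Lemma 2.2(ii),
$$\begin{aligned}Q:=\tfrac{30}{31}\|D\|^2+2\langle D,w-p\rangle&\ge\tfrac{30}{31}\|D\|^2-\tfrac23\|z-w\|^2+\tfrac43r\|k\|^2+c\beta\mu-C\varepsilon\\&\ge\tfrac1{30}\|D\|^2+\tfrac16r\|k\|^2+c\beta\mu-C\varepsilon .\end{aligned}\tag{3.4}$$

We also have $D=e-rA^*[(Ax-y)-(Aw-\widehat y)]$. Take $\kappa$ from Lemma 2.2(i) for the points $Ax,Aw$, and put $q=rA^*\kappa$. Then $\langle q,e\rangle\ge\frac34r\|\kappa\|^2\ge\frac32\|q\|^2$, that is, $\|q-\frac13e\|\le\frac13\|e\|$. Thus, for a constant $C_1>0$,
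$$\|D-\tfrac23e\|\le\tfrac13\|e\|+C_1\beta\omega(\|e\|).\tag{3.5}$$
We claim that
$$\|\widehat x-p\|^2\le\|x-p\|^2-cG+C\varepsilon.\tag{3.6}$$

*Case (a): $\|e\|>30C_1\beta\omega(\|e\|)$.* By (3.5), $\|D-\frac23e\|\le\frac{11}{30}\|e\|$. Therefore $\|D\|\ge\frac3{10}\|e\|>0$ and $\|D-\frac{31}{60}e\|\le\frac{31}{60}\|e\|$. The latter says that $\langle e,D\rangle\ge\frac{30}{31}\|D\|^2$. It follows that $\frac{30}{31}\le\alpha\le\frac{10}3$. For every $u$, the definition of $\alpha$ gives
$$\|\widehat x-u\|^2=\|x-u\|^2-\alpha\big(\langle e,D\rangle+2\langle D,w-u\rangle\big).\tag{3.7}$$
For $u=p$ the right side is at most $\|x-p\|^2-\alpha Q$, and (3.4) yields (3.6).

*Case (b): $\|e\|\le30C_1\beta\omega(\|e\|)$.* If $\omega=0$, then $e=D=0$. Otherwise $\beta_n\to0$, and $\omega(t)\le\omega(1)(1+t)$ gives $\|e\|\le C\beta\le1/(60C_1)$ for large $n$. Then
$$\beta\omega(\|e\|)\le\Theta(\beta)+\|e\|^2\le\Theta(\beta)+\tfrac12\beta\omega(\|e\|).$$
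In either situation, the case hypothesis and (3.5) give $\|e\|+\|D\|\le C\Theta(\beta)$. By Lemma 2.1(i), $(1+\|x-p\|)\Theta(\beta)\le\varepsilon$. Hence each of $\|e\|^2$, $Q$, and $\|\widehat x-p\|^2-\|x-p\|^2$ is at most $C\varepsilon$. Now (3.4) gives $G\le C\varepsilon$, and (3.6) holds again.

Finally, apply (3.2) and Lemma 2.2(ii) with $(\widehat x,x_{n+1})$ in place of $(z,w)$. This gives $\|x_{n+1}-p\|^2\le\|\widehat x-p\|^2+C\varepsilon$ and proves (i).

*Step 3: assertion (ii).* All the points generated are now bounded. On bounded sets, $g_1$ is bounded below and $\nabla h_1$ is bounded. The subgradient inequality therefore gives
$$\langle z-w,w-u\rangle\ge\beta\big(g_1(w)-g_1(u)-\langle\nabla h_1(z),w-u\rangle\big)\ge-C_u\beta .$$
The same bound holds for every other proximal linearized step, with $Au$ in place of $u$ for the steps in $H_2$. For Algorithm 1.1, conclude by (3.1) and (3.2).

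For Algorithm 1.2 we have $\|\widehat x-u\|^2\le\|x-u\|^2+C_u\beta$, after enlarging $C_u$. This follows from (3.3) and (3.7) in case (a), and from $\|\widehat x-x\|\le C\beta$ in case (b). Apply (3.2) to the last step to finish. ∎

**Remark 3.1.** If $\omega=0$ and $x_n=w_n$ in Algorithm 1.2, then (3.6) gives $G_n=0$. So $x_n\in\Omega$ and the sequence is constant from then on. Omitting the stopping rule $x_n=w_n$ thus changes nothing in the setting of [7].

**Theorem 3.1.** *Assume (A1)–(A3). Let $H_1$ be finite-dimensional, let $f_1,f_2$ be convex, and let $\Omega$ be bounded. If $\sum\beta_n=\infty$ and $n\beta_n^2\to0$, then $\operatorname{dist}(x_n,\Omega)\to0$ for both algorithms.*

*Proof.* Replace $(\rho,\omega)$ by $(0,\tilde\omega)$, so that Lemma 3.1 applies. The function
$$\Phi(x)=\inf_{w,v}\big\{\|x-w\|^2+\|Aw-v\|^2+m_1(w)+m_2(v)\big\}$$
is finite and convex, hence continuous. By lower semicontinuity of the $m_i$, it vanishes exactly on the compact convex set $\Omega$. Also $G_n\ge\beta_n\Phi(x_n)$ once $\beta_n\le1$.

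Fix $\delta\in(0,1)$ and write $d_n=\operatorname{dist}(x_n,\Omega)$. The function $\Phi$ has a positive minimum on the compact set $\{\operatorname{dist}(\cdot,\Omega)=\delta\}$. By convexity along $[P_\Omega x,x]$, there is $a>0$ with $\Phi(x)\ge a\operatorname{dist}(x,\Omega)$ whenever $\operatorname{dist}(x,\Omega)\ge\delta$.

Apply Lemma 3.1(i) with $p=P_\Omega x_n$, and Lemma 2.1(ii) with $\eta$ small. We obtain $c',C'>0$, depending on $\delta$, such that for large $n$,
$$d_{n+1}^2\le d_n^2-c'\beta_nd_n+C'\beta_n^2d_n^2\quad\text{if }d_n\ge\delta,\qquad d_{n+1}\le2\delta\quad\text{if }d_n<\delta .$$
Thus $M_n=\max\{d_n^2,4\delta^2\}$ eventually satisfies $M_{n+1}\le(1+\frac1{2n})M_n$. So $M_n=O(\sqrt n)$ and $\beta_nd_n\to0$.

For large $n$, the inequality $d_n\ge\delta$ now implies $d_{n+1}^2\le d_n^2-c'\delta\beta_n/2$. Since $\sum\beta_n=\infty$, some later $d_n$ is below $\delta$, and from then on $d_n\le2\delta$. As $\delta$ was arbitrary, $d_n\to0$. ∎

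## 4 Main results in infinite-dimensional spaces

Here $H_1$ and $H_2$ are arbitrary real Hilbert spaces.

**Theorem 4.1.** *Assume (A1)–(A3) and (S). Then the sequence generated by either algorithm converges weakly to some $\bar x\in\Omega$. If $f_1$ is strongly convex, it converges in norm. If in addition $\omega=0$, there is $c>0$ with*
$$\|x_{n+1}-\bar x\|\le e^{-c\beta_n}\|x_n-\bar x\|\qquad(n\ge1).$$

*Proof.* If $\omega\neq0$, Lemma 2.1(iv) shows that $\beta_n\to0$ and that we may replace $(\rho,\omega)$ by $(0,\tilde\omega)$. So Lemma 3.1 applies. For $p\in\Omega$, Lemma 2.1(i) gives
$$1+\|x_{n+1}-p\|^2\le\big(1+2C\Theta(\beta_n)\big)\big(1+\|x_n-p\|^2\big)-cG_n\qquad(n\ge n_0).$$
Hence $\lim\|x_n-p\|$ exists for every $p\in\Omega$, and $\sum G_n<\infty$. In particular,
$$x_n-w_n\to0,\qquad Ax_n-v_n\to0,\qquad\sum\beta_n\mu_n<\infty.\tag{4.1}$$

Choose positive numbers $\eta_n\to0$ with $\sum\beta_n\mu_n/\eta_n<\infty$, and let $I=\{n:\mu_n\le\eta_n\}$. Then $\sum_{n\notin I}\beta_n<\infty$, so $I$ is infinite. By (4.1) and weak lower semicontinuity of the $m_i$, every weak cluster point of $\{x_n\}_{n\in I}$ lies in $\Omega$. Two such points $p,p'$ coincide, because $\langle x_n,p-p'\rangle$ converges. Thus $x_n\rightharpoonup\bar x\in\Omega$ along $I$. Put $\ell=\lim\|x_n-\bar x\|^2$.

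Now let $x_{n_k}\rightharpoonup u$ be any weakly convergent subsequence. We have $w_n\in\operatorname{dom}g_1$ and $v_n\in\operatorname{dom}g_2$, and these domains are closed and convex. By (4.1), Lemma 3.1(ii) applies to $u$. Let $j_k$ be the least element of $I$ with $j_k\ge n_k$. The indices in $[n_k,j_k)$ lie outside $I$, so
$$\|x_{j_k}-u\|^2\le\|x_{n_k}-u\|^2+C_u\sum_{n\ge n_k,\ n\notin I}\beta_n .$$
The left side tends to $\ell+\|u-\bar x\|^2$, and the right side tends to $\ell-\|u-\bar x\|^2$. Therefore $u=\bar x$, and the whole sequence converges weakly.

If $f_1$ is strongly convex, then $m_1(w_n)\ge c\|w_n-\bar x\|^2$. Since $\{\beta_n\}$ is bounded, $G_n\ge c\beta_n\|x_n-\bar x\|^2$ with a smaller $c$. This forces $\ell=0$. If also $\omega=0$, then $\Theta=0$, and Lemma 3.1(i) gives the stated rate. ∎

**Remark 4.1.** The hypotheses of [7, Theorem 4.1] imply (A1)–(A3) and (S), with $\omega=0$, $f_1$ strongly convex, and $\inf\beta_n>0$. The weak convergence asserted there is therefore linear convergence in norm. Theorem 4.1 also contains [7, Theorem 4.2]. Norm convergence cannot hold in general, since the proximal point algorithm is a special case and may converge only weakly [14].

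We turn to necessity. Call a positive sequence $\{b_n\}$ *regular* if it is nonincreasing and $\sup_nb_n/b_{2n}<\infty$.

**Theorem 4.2.** *Let $\rho\ge0$ and let $\omega\ne0$ be a modulus. Let $\{\beta_n\}$ be bounded, with $\beta_n\ge b_n$ for a regular sequence satisfying $\sum\Theta(b_n)=\infty$. Let $0<\inf r_n\le\sup r_n<\infty$. Then there are data on separable Hilbert spaces satisfying (A1)–(A3), with $f_1,f_2$ convex and $\Omega=\{0\}$, and a point $x_1$, such that $\|x_n\|\to\infty$ for both algorithms.*

*Proof.* *Step 1: reductions.* Adding $\frac\rho2\|\cdot\|^2$ to both members of a pair of class $(0,\omega)$ gives a pair of class $(\rho,\omega)$. Its map $T_\beta$ is the map $T_{\beta/(1+\rho\beta)}$ of the original pair. After dividing $b_n$ by $1+\rho\sup\beta_n$, we may thus assume that $\rho=0$.

We shall have $T^2_\beta=0$, so the iterates depend on $r_n$ and $A$ only through $r_nA^*A$. By rescaling $A$, it suffices to treat $0<\underline r\le r_n\le\frac16$ and to construct $A$ with $\|A\|^2\le3$.

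Put $\theta_n=\min\{\Theta(b_n),1/n\}$. This sequence is positive and nonincreasing, and it tends to zero. By Lemma 2.1(i), $\theta_n\le\Lambda\theta_{2n}$ for some $\Lambda\ge1$. Moreover, $\sum\theta_n=\infty$. Otherwise monotonicity would give $n\theta_n\to0$, so that $\theta_n=\Theta(b_n)$ for large $n$, a contradiction.

*Step 2: the data.* Set
$$C_0=\Lambda\Big(1+\sum_{i\ge1}\Lambda^i\exp(-\underline r\,2^i/4)\Big),\qquad\epsilon=\frac1{36C_0}.$$
On $\ell^2$, indexed by $j\ge0$, let $B$ be the diagonal operator with entries $2^{-j/2}$. Define $d\in\ell^2$ by $d_j=\epsilon(\theta_{2^j}-\theta_{2^{j+1}})^{1/2}$. Then
$$\sum_{j\ge J}d_j^2=\epsilon^2\theta_{2^J},\qquad\|d\|\le\tfrac12,\qquad\sum_j2^jd_j^2\ge\epsilon^2\sum_{J\ge0}2^{J-1}\theta_{2^J}=\infty .$$
So $d$ is not in the range of $B$.

Let $H_1=\mathbb R\times\ell^2\times\ell^2$ and $H_2=\ell^2$, and define
$$A(\xi,u,t)=\xi d-Bu-t,\qquad X=\{(\xi,u,0):\xi\le1\},\qquad K=\{(\xi,u,t):\xi+\|t\|\le1\}.$$
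Then $\|A\|^2\le3$. With $\iota$ denoting an indicator function, put
$$g_1=\iota_X,\qquad h_1(x)=\frac13\int_0^{\operatorname{dist}(x,K)}\omega(s)\,ds,\qquad g_2=\iota_{\{0\}},\qquad h_2=0 .$$
Since $X\subset K$, we have $f_1=\iota_X$ and $f_2=\iota_{\{0\}}$. Hence $\Omega=X\cap\ker A=\{0\}$.

The function $h_1$ is convex and differentiable, with $\nabla h_1(x)=\frac13W(x-P_Kx)$, where $W(a)=\omega(\|a\|)a/\|a\|$ and $W(0)=0$. If $\|a\|\ge\|a'\|>0$ and $\delta=\|a-a'\|$, then
$$\|W(a)-W(a')\|\le\omega(\|a\|)-\omega(\|a'\|)+\omega(\|a'\|)\min\{2,\delta/\|a'\|\}\le3\omega(\delta).$$
The case $a'=0$ is immediate. The map $x\mapsto x-P_Kx$ is nonexpansive, so (A1) holds.

*Step 3: the map $T^1_\beta$.* The first component $\partial_\xi h_1$ of $\nabla h_1$ is nonnegative, and the second is zero. So
$$T^1_\beta(\xi,u,t)=\big(\min\{1,\xi+\beta\,\partial_\xi h_1(\xi,u,t)\},u,0\big).$$
If $x=(1-s,u,t)$ with $0<s\le\|t\|/2$, then $x-P_Kx=\frac12(\|t\|-s)(1,0,t/\|t\|)$. Hence
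$$\partial_\xi h_1(x)\ge\frac1{3\sqrt2}\,\omega\Big(\frac{\|t\|}{2\sqrt2}\Big)\ge\frac{\omega(\|t\|)}{12}.$$
Consequently,
$$T^1_\beta(\xi,u,t)=(1,u,0)\qquad\text{whenever}\qquad1-\xi\le\min\Big\{\frac{\|t\|}2,\frac{\beta\omega(\|t\|)}{12}\Big\}.\tag{4.2}$$

*Step 4: the iterates.* Take $x_1=(1,0,0)$. We show by induction that $x_n=(1,u_n,0)$ and that $\sigma_n:=Ax_n=d-Bu_n$ satisfies
$$d_j\big(1-2^{-j}/3\big)^{n-1}\le\sigma_{n,j}\le d_j\exp\big(-\underline r(n-1)2^{-j}/2\big)\qquad(j\ge0).\tag{4.3}$$
This holds for $n=1$. Assume it for $n$, and let $2^J\le n<2^{J+1}$.

For $j\ge J$, Bernoulli's inequality gives $\sigma_{n,j}\ge d_j/3$. Thus $\|\sigma_n\|\ge\frac\epsilon3\sqrt{\theta_n}$. For $j<J$ we have $n-1\ge2^{J-1}$, and for $j\le J$ we have $\theta_{2^j}\le\Lambda^{J+1-j}\theta_n$. Hence
$$0\le\langle d,\sigma_n\rangle\le\epsilon^2\theta_{2^J}+\epsilon^2\sum_{j<J}\theta_{2^j}\exp(-\underline r\,2^{J-j}/4)\le C_0\epsilon^2\theta_n=\frac{\epsilon\theta_n}{36}.$$
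By concavity and Lemma 2.1(iii),
$$\beta_n\omega(r_n\|\sigma_n\|)\ge\frac{r_n\epsilon}3\,b_n\omega(\sqrt{\theta_n})\ge\frac{r_n\epsilon\theta_n}3\ge12r_n\langle d,\sigma_n\rangle .$$
Together with $\|d\|\le\frac12$, this shows that (4.2) applies to
$$z_n=x_n-r_nA^*\sigma_n=\big(1-r_n\langle d,\sigma_n\rangle,\ u_n+r_nB\sigma_n,\ r_n\sigma_n\big).$$
Therefore $w_n=(1,u_n+r_nB\sigma_n,0)$ and $\sigma_n':=Aw_n=\sigma_n-r_nB^2\sigma_n$. This completes the induction for Algorithm 1.1.

For Algorithm 1.2, we have $x_n\ne w_n$ and $D_n=(\mathrm{Id}-r_nA^*A)(x_n-w_n)$. The spectrum of $\mathrm{Id}-r_nA^*A$ lies in $[\frac12,1]$, so $1\le\alpha_n\le2$. Direct computation gives
$$\widehat x_n=\big(1+\alpha_nr_n^2\langle d,B^2\sigma_n\rangle,\ u_n+\alpha_nr_nB\sigma_n',\ -\alpha_nr_n^2B^2\sigma_n\big).$$
The first coordinate is at least $1$, so (4.2) yields $x_{n+1}=(1,u_n+\alpha_nr_nB\sigma'_n,0)$. Thus
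$$\sigma_{n+1,j}=(1-\lambda_{n,j}2^{-j})\sigma_{n,j},\qquad\lambda_{n,j}=\alpha_nr_n(1-r_n2^{-j})\in[\underline r/2,\,1/3],$$
and (4.3) holds for $n+1$.

By (4.3) and dominated convergence, $Bu_n\to d$. A bounded subsequence of $\{u_n\}$ would have a weak cluster point $u$ with $Bu=d$, which is impossible. Hence $\|x_n\|\to\infty$. ∎

**Theorem 4.3.** *Fix $\rho\ge0$, a modulus $\omega$, a regular sequence $\{\beta_n\}$, and $\{r_n\}$ with $0<\inf r_n\le\sup r_n<\infty$. For either algorithm, the following are equivalent.*

(a) *For all data satisfying (A1)–(A3) and every $x_1$, the iterates converge weakly to a point of $\Omega$.*

(b) *The same holds for all such data with $f_1,f_2$ convex and $\Omega$ a singleton.*

(c) *Condition (S) holds.*

*Proof.* Theorem 4.1 shows that (c) implies (a), and (a) contains (b). Assume (b). Then $\sum\Theta(\beta_n)<\infty$, trivially if $\omega=0$ and by Theorem 4.2 otherwise.

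For the other series, take $H_1=H_2=\mathbb R$, a small $A\ne0$, $h_1=g_2=h_2=\frac\rho2x^2$, and $g_1=\frac{\rho+1}2x^2$. Then $\Omega=\{0\}$ and
$$x_{n+1}=\Big(1+\frac{\beta_n}{1+\rho\beta_n}\Big)^{-k}x_n,$$
with $k=1$ for Algorithm 1.1 and $k=2$ for Algorithm 1.2. Convergence to $0$ from $x_1=1$ forces $\sum\beta_n=\infty$. ∎

**Remark 4.2.** Besides $\sum\beta_n=\infty$, condition (S) requires the following.

| Data | $\omega(t)$ | Further condition |
|---|---|---|
| $\nabla h_i$ is $L$-Lipschitz, $\rho\ge L$ | $0$ | none |
| $\nabla h_i$ is $L$-Lipschitz, $\rho<L$ | $(L-\rho)t$ | $\sum\beta_n^2<\infty$ |
| $\nabla h_i$ is $\nu$-Hölder, $0<\nu<1$ | $Mt^\nu$, $M>0$ | $\sum\beta_n^{2/(2-\nu)}<\infty$ |

By Theorem 4.2 with constant $b_n$, the inequality $\rho\ge L$ is the exact limit for steps bounded away from zero. In the Hölder case, $\beta_n=n^{-a}$ satisfies (S) exactly when $1-\nu/2<a\le1$. Every modulus admits sequences satisfying (S), because $\Theta(s)/s\to0$ as $s\to0$.

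For every $\omega\ne0$, the steps $\beta_n=(n\log(n+1))^{-1/2}$ satisfy the hypotheses of both Theorem 3.1 and Theorem 4.2. On convex problems with a unique solution, they always give convergence in finite dimensions, but they can give $\|x_n\|\to\infty$ in infinite dimensions.

We do not claim that (S) is necessary for arbitrary irregular sequences, or that the condition in Theorem 3.1 is best possible.

## 5 Application to the DC program

Let $(g,h)$ be of class $(\rho,\omega)$ on $H$, and let $f=g-h$ be coherent. With $A=\mathrm{Id}$ and $(g_i,h_i)=(g,h)$, Algorithms 1.2 and 1.1 become Algorithms 5.1 and 5.2 of [7]. The next result extends Theorems 5.1, 5.2, and 5.4 of that paper.

**Theorem 5.1.** *Let the parameters satisfy (A3) with $\|A\|=1$, and assume (S). Then both of these algorithms converge weakly to a minimizer of $f$, and so does the iteration $x_{n+1}=T_{\beta_n}x_n$. If $f$ is strongly convex, all three converge in norm.*

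*Proof.* The first two iterations are special cases of Theorem 4.1. For the third, apply that theorem to Algorithm 1.1 with $(g_1,h_1)=(g,h)$ and $g_2=h_2=\frac\rho2\|\cdot\|^2$, so that $T^2_\beta=\mathrm{Id}$. ∎

**Remark 5.1.** The iteration $x_{n+1}=T_{\beta_n}x_n$ is a Bregman proximal step for the kernel $\frac12\|\cdot\|^2+\beta_nh$; compare [3]. For nonincreasing $\beta_n$ and $p\in\arg\min f$, coherence and the three-point identity show that
$$\tfrac12\|x_n-p\|^2+\beta_n\big(h(p)-h(x_n)-\langle\nabla h(x_n),p-x_n\rangle\big)$$
is nonincreasing. These iterates therefore stay bounded even when (S) fails. The divergence in Theorem 4.2 is caused by the coupling of the two problems.
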